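# Anchored Selection: Independent Client Draws Cost Only a Factor of Two in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In *federated learning* (FL), schemes such as FedMoS fill the $M$ seats of a round by independent draws from $M$ distributions whose average is the importance vector $\boldsymbol p$. We ask how much variance this independence costs, compared with the best arbitrarily coordinated selection. The answer is a factor of two. Let $r_i$ be the fractional part of $Mp_i$. Our *anchored selection* builds a random unbiased family of distributions from $\boldsymbol p$ alone. For all client updates $\boldsymbol g_i$, its aggregation variance is at most $2M^{-2}\min_{\boldsymbol c}\sum_i r_i(1-r_i)\|\boldsymbol g_i-\boldsymbol c\|^2$, and the constant 2 is optimal for every $M$. In worst-case variance, the price of independence tends to 2 for random families and to 4 for fixed ones, whereas the FedMoS rule pays $\Theta(M)$. For the per-client objective posed in FedMoS, the price is exactly $2M/(M+1)$. For equal importance we find the exact optimum. It is produced by Euclid's algorithm, and it is also a minimum-entropy coupling of two uniform distributions.**

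## I. Introduction

A *federated learning* (FL) server usually hears from only some of its clients in a round [2]. It averages their updates in place of the full weighted average, and the error of this substitution enters the convergence rate. The simplest unbiased rule is *multinomial distribution* (MD) sampling [3], which draws each of $M$ seats from the importance vector.

Clustered sampling [4] and FedMoS, proposed by Wang *et al.* [1], keep the draws independent but give each seat its own distribution. Seats can then be filled without coordination, and all concentration results for independent variables remain available. Wang *et al.* pose the choice of these distributions as an optimization problem [1, Eq. (26)]. Their *adaptive client selection* (ACS) sorts the clients and pours their mass into consecutive seats. This leaves a basic question: *how much is lost by insisting on independent draws?*

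Coordinated designs from survey sampling enjoy a *finite population correction*: a client that is almost always selected contributes almost no variance. Obtaining this with independent seats is difficult for three reasons. First, the masses rarely fit into the seats exactly, and a client split between seats has large variance even if it should almost always be present. Second, the variance is concave in the probabilities, so its minimization is combinatorial. Third, the updates are unknown at selection time, and their cross terms matter as much as the individual variances.

We answer the question for arbitrary importance vectors. The contributions are as follows.

- We design *anchored selection*, which gives independent draws a finite population correction for all updates at once. Its constant 2 cannot be improved, even by coordinated designs (Theorem 1).
- For equal importance, we prove that Euclid's algorithm yields a matrix that *majorizes* every feasible one. It therefore minimizes the total variance for all $N$ and $M$ (Theorem 2).
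- For the problem of [1], we bring every client simultaneously within a factor $2M/(M+1)$ of its least possible variance. This factor is exact (Theorem 3).
- We show that the worst-case price of independence is $2-o(1)$ for random matrices, $4-o(1)$ for fixed matrices, and $\Theta(M)$ for ACS (Theorem 4).

## II. Preliminary and System Overview

### A. Federated Learning

Clients $\mathcal N=\{1,\dots,N\}$ have importance $p_i>0$ with $\sum_ip_i=1$, and the objective is $f=\sum_ip_if_i$. In each round the server picks clients $l_1,\dots,l_M$, with repetitions allowed. Client $i$ occupies $n_i=\sum_m\mathbb I(l_m=i)$ seats and receives weight $w_i=n_i/M$, as in [1, Eq. (5)].

A selection is *unbiased* if $\mathbb E[n_i]=Mp_i$ for all $i$. For updates $\boldsymbol g=(\boldsymbol g_1,\dots,\boldsymbol g_N)$ in a Euclidean space, define

$$V(\boldsymbol g)\triangleq\mathbb E\Big\|\sum_i(n_i-Mp_i)\boldsymbol g_i\Big\|^2. \tag{1}$$

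The aggregate $\sum_iw_i\boldsymbol g_i$ has variance $V(\boldsymbol g)/M^2$. Translating all updates by the same vector does not change $V$.

### B. Selection Overview

*1) Variance Floor:* Put

$$r_i=Mp_i-\lfloor Mp_i\rfloor,\qquad h_i=r_i(1-r_i),\qquad H=\sum_ih_i .$$

Since $n_i$ is an integer with mean $Mp_i$, every unbiased selection has $\mathrm{Var}(n_i)\ge h_i$. Systematic sampling [8] attains all these floors together. We assume $H>0$, since otherwise a deterministic selection is unbiased. Our benchmark for general updates is

$$\Phi(\boldsymbol g)\triangleq\min_{\boldsymbol c}\sum_ih_i\|\boldsymbol g_i-\boldsymbol c\|^2=\frac1{2H}\sum_{i,j}h_ih_j\|\boldsymbol g_i-\boldsymbol g_j\|^2. \tag{2}$$

*2) Independent Draws:* A *selection matrix* $P=(p_{i,m})$ is nonnegative and satisfies

$$\sum_mp_{i,m}=Mp_i\quad\forall i,\qquad\sum_ip_{i,m}=1\quad\forall m. \tag{3}$$

Seat $m$ picks client $i$ with probability $p_{i,m}$, independently of the other seats. Adding the variances of the seats gives

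$$V_P(\boldsymbol g)=\sum_m\sum_{i<j}p_{i,m}p_{j,m}\|\boldsymbol g_i-\boldsymbol g_j\|^2=\sum_iMp_i\|\boldsymbol g_i\|^2-\sum_m\Big\|\sum_ip_{i,m}\boldsymbol g_i\Big\|^2. \tag{4}$$

Here $\mathrm{Var}_P(n_i)=Mp_i-\sum_mp_{i,m}^2$, and the problem of [1] is to minimize this for each client. The *total variance* is

$$\nu(P)\triangleq\sum_i\mathrm{Var}_P(n_i)=M-\sum_{i,m}p_{i,m}^2 .$$

It equals $V_P(\boldsymbol g)$ for orthonormal updates. The first form of Eq. (4) also gives, for any $\boldsymbol c$,

$$V_P(\boldsymbol g)\le2\sum_i\mathrm{Var}_P(n_i)\|\boldsymbol g_i-\boldsymbol c\|^2. \tag{5}$$

A *random selection matrix* is generated without seeing the updates, and *each realization* must satisfy Eq. (3). Any realization can therefore be frozen and reused without bias. Running ACS on a shuffled client list is an example.

## III. Anchored Client Selection

### A. Selection Design

ACS may split a client at every boundary between seats. Algorithm 1 concentrates the splitting instead. It first merges light clients into groups. It then gives each seat to one whole group, the *anchor* of that seat. The remaining groups form a *pool* that fills the gaps.

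---

**Algorithm 1: Anchored Client Selection**

**Input:** Importance $\{p_i\}$, number of seats $M$

1. Give client $i$ exactly $\lfloor Mp_i\rfloor$ deterministic seats. If $r_i>0$, make it a group of mass $r_i$.
2. While two groups have total mass at most 1, merge them. Give each group of mass 1 its own seat and remove it. Stop if no group remains.
3. Let the remaining masses be $a_u$. Put $\delta_u=1-a_u$ and $k=\sum_u\delta_u$. For a set $\mathcal Q$ of groups, define
$$s(\mathcal Q)=\sum_{u\in\mathcal Q}a_u,\qquad W(\mathcal Q)=\prod_{u\in\mathcal Q}\delta_u\prod_{u\notin\mathcal Q}a_u .$$
4. Draw a pool $\mathcal Q$ of $k$ groups with probability proportional to $s(\mathcal Q)^2W(\mathcal Q)$. The other groups are anchors.
5. Tile a circle of length $s(\mathcal Q)$ by arcs of lengths $a_j$, $j\in\mathcal Q$, in uniformly random order.
6. Tile it again by arcs of lengths $\delta_i$, $i\notin\mathcal Q$, and rotate this tiling uniformly at random. Let $o_{ij}$ be the overlap of arcs $i$ and $j$.
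7. The seat of anchor $i$ picks group $i$ with probability $a_i$, and group $j\in\mathcal Q$ with probability $o_{ij}$.

A seat that picks a group then independently picks one of its members, with probability proportional to that member's fractional part.

---

The remaining masses add up to the number of unfilled seats. Hence $k$ is a positive integer, and there is one anchor per unfilled seat. For $|\mathcal Q|=k$ we have

$$s(\mathcal Q)=k-\sum_{j\in\mathcal Q}\delta_j=\sum_{i\notin\mathcal Q}\delta_i . \tag{6}$$

Thus both tilings fit the circle, and every output satisfies Eq. (3).

The matrix, stored through its groups, takes $\mathcal O(N+M^2)$ arithmetic operations to generate. For Line 2, repeatedly merge two groups of mass at most $1/2$. If one such group is left, scan once for a partner. Fewer than $2M$ groups remain. For Line 4, tabulate the sums of $W$, $sW$ and $s^2W$ over the subsets of each size of each suffix of the group list. Then decide the groups one at a time.

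### B. Variance Guarantee

*1) Main Results:* The guarantee needs no assumption on the importance or the updates.

**Theorem 1.** *For every $\boldsymbol p$, $M$ and $\boldsymbol g$, the matrix of Algorithm 1 satisfies*

$$\mathbb E[V_P(\boldsymbol g)]\le2\,\Phi(\boldsymbol g). \tag{7}$$

*For every $M$, there are $\boldsymbol p$ and $\boldsymbol g$ for which all unbiased selections, independent or not, have $V(\boldsymbol g)\ge2\Phi(\boldsymbol g)>0$.*

The proof is in Section III-C. We compare the bound with earlier ones.

- The standard guarantee for independent seats is $V_P\le\min_{\boldsymbol c}\sum_iMp_i\|\boldsymbol g_i-\boldsymbol c\|^2$ [4], [5]. Residual sampling replaces $Mp_i$ by $r_i$ [5]. Every output of Algorithm 1 obeys these bounds too, by Line 1 and Eq. (4). The gain in Eq. (7) is the factor $1-r_i$, which can be arbitrarily small.
- Coordinated designs that attain the floors and have nonpositive pairwise covariances satisfy Eq. (7), by the argument behind Eq. (5). Independent seats thus achieve the same universal guarantee.
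- Cesari and Colomboni [13, Theorem 1.1] prove that conditional Poisson sampling, with inclusion probabilities $r_i$, has covariance at least $\mathrm{diag}(\boldsymbol h)-\boldsymbol h\boldsymbol h^\top/H$. This says $V\ge\Phi$. Hence Algorithm 1 is within a factor of two of that coordinated design on *every* input $\boldsymbol g$.

*2) FedMoS Extension:* With one local step, FedMoS performs $\boldsymbol u^t=\beta\boldsymbol u^{t-1}+\boldsymbol G^t$ and $\boldsymbol x^{t+1}=\boldsymbol x^t-\eta\boldsymbol u^t$, where $\boldsymbol G^t=\sum_iw_i^t\nabla f_i(\boldsymbol x^t)$. Take $\boldsymbol u^{-1}=\boldsymbol 0$ and $0\le\beta<1$.

**Corollary 1.** *Suppose $f\ge f^*$ is $L$-smooth and $\|\nabla f_i-\nabla f\|\le\varsigma$ for all $i$. Run Algorithm 1 afresh in each round. If $\gamma\triangleq\eta/(1-\beta)\le(1-\beta)^2/(4L)$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol x^t)\|^2\le\frac{4(f(\boldsymbol x^0)-f^*)}{\gamma T}+\frac{8L\gamma\varsigma^2H}{M^2}. \tag{8}$$

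*Proof.* We use the usual auxiliary sequence [14], $\boldsymbol z^t=\boldsymbol x^t-\gamma\beta\boldsymbol u^{t-1}$, which obeys $\boldsymbol z^{t+1}=\boldsymbol z^t-\gamma\boldsymbol G^t$. Smoothness and unbiasedness give

$$\mathbb E[f(\boldsymbol z^{t+1})-f(\boldsymbol z^t)]\le\mathbb E\Big[-\frac\gamma2\|\nabla f(\boldsymbol x^t)\|^2+\frac{L^2\gamma^3}2\|\boldsymbol u^{t-1}\|^2+\frac{L\gamma^2}2\|\boldsymbol G^t\|^2\Big].$$

Since $\sum_t\|\boldsymbol u^t\|^2\le(1-\beta)^{-2}\sum_t\|\boldsymbol G^t\|^2$, the last two terms sum to at most $L\gamma^2\sum_t\mathbb E\|\boldsymbol G^t\|^2$. Theorem 1 gives $\mathbb E\|\boldsymbol G^t\|^2\le\mathbb E\|\nabla f(\boldsymbol x^t)\|^2+2\varsigma^2H/M^2$. Sum over $t$ and use $L\gamma\le1/4$. ∎

### C. Proof of Theorem 1

Translate the updates so that the minimum in Eq. (2) is attained at $\boldsymbol c=\boldsymbol 0$. Assign to each group the mass-weighted mean of its members' updates.

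**Merging.** Suppose groups with masses $a,b$ and updates $\boldsymbol y,\boldsymbol y'$ are merged. Put $\sigma=a+b\le1$ and $\bar{\boldsymbol y}=(a\boldsymbol y+b\boldsymbol y')/\sigma$. By the second form of Eq. (4), expanding the merged group back into its two parts adds exactly $\frac{ab}\sigma\|\boldsymbol y-\boldsymbol y'\|^2$ to the variance.

**Lemma 1.** *We have*

$$\frac{ab}\sigma\|\boldsymbol y-\boldsymbol y'\|^2+2\sigma(1-\sigma)\|\bar{\boldsymbol y}\|^2\le2a(1-a)\|\boldsymbol y\|^2+2b(1-b)\|\boldsymbol y'\|^2.$$

*Proof.* Use $a\|\boldsymbol y\|^2+b\|\boldsymbol y'\|^2=\sigma\|\bar{\boldsymbol y}\|^2+\frac{ab}\sigma\|\boldsymbol y-\boldsymbol y'\|^2$. The right side minus the left side equals

$$\frac{ab}\sigma\|\boldsymbol y-\boldsymbol y'\|^2+4ab\langle\boldsymbol y,\boldsymbol y'\rangle\ge ab\|\boldsymbol y+\boldsymbol y'\|^2\ge0.\qquad∎$$

A seat held by a single group has no variance at the group level. By Lemma 1, it therefore suffices to prove Eq. (7) for the groups that remain after Line 2. Through Lemma 4, indices refer to these groups, with $h_i=a_i\delta_i$ and with $H,\Phi$ defined accordingly. Write $d_{ij}=\|\boldsymbol g_i-\boldsymbol g_j\|^2$. Since no further merge is possible,

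$$\delta_i<a_j\qquad\text{for all }i\ne j. \tag{9}$$

**Variance for a given pool.** Abbreviate $s=s(\mathcal Q)$.

**Lemma 2.** *We have $\mathbb E[V_P\mid\mathcal Q]=X-Y+Z$, where*

$$X=\frac1s\sum_{i}\sum_{j\in\mathcal Q}h_ia_jd_{ij},\qquad Y=\frac1s\sum_{i,j\in\mathcal Q}h_ia_jd_{ij}.$$

*If $k=1$, then $Y=Z=0$. If $k\ge2$, then*

$$Z\le\frac{k}{3(k-1)}Z_0,\qquad Z_0\triangleq\frac1{s^2}\sum_{i\notin\mathcal Q}\delta_i^2\sum_{\{j,l\}\subseteq\mathcal Q}a_ja_ld_{jl}. \tag{10}$$

*Proof.* By Eq. (4), the seat of anchor $i$ has variance

$$\sum_{j\in\mathcal Q}a_io_{ij}d_{ij}+\sum_{\{j,l\}\subseteq\mathcal Q}o_{ij}o_{il}d_{jl}.$$

The uniform rotation gives $\mathbb E[o_{ij}]=\delta_ia_j/s$. The first terms, summed over the anchors, thus have mean $X-Y$. Let $Z$ be the mean of the sum of the second terms. The case $k=1$ is immediate.

Let $k\ge2$. By Eq. (9), arc $i$ contains at most one endpoint of the pool tiling. Each endpoint between $j$ and $l$ contributes $\frac1s\int_0^{\delta_i}t(\delta_i-t)\,dt=\delta_i^3/(6s)$ to $\mathbb E[o_{ij}o_{il}]$. There are $k$ endpoints, so a given pair shares $2/(k-1)$ of them on average. Hence

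$$Z=\frac1{3s(k-1)}\sum_{i\notin\mathcal Q}\delta_i^3\sum_{\{j,l\}\subseteq\mathcal Q}d_{jl}.$$

Put $\boldsymbol\mu=\frac1s\sum_{j\in\mathcal Q}a_j\boldsymbol g_j$. For an anchor $i$, Eq. (9) gives

$$\delta_i\sum_{\{j,l\}\subseteq\mathcal Q}d_{jl}\le k\sum_{j\in\mathcal Q}\delta_i\|\boldsymbol g_j-\boldsymbol\mu\|^2\le k\sum_{j\in\mathcal Q}a_j\|\boldsymbol g_j-\boldsymbol\mu\|^2=\frac ks\sum_{\{j,l\}\subseteq\mathcal Q}a_ja_ld_{jl}.$$

This proves Eq. (10). ∎

**Main term.** The law of the pool enters through the identity

$$W(\mathcal Q)\,\delta_i=W(\mathcal Q\cup\{i\})\,a_i,\qquad i\notin\mathcal Q. \tag{11}$$

All sums over $\mathcal Q$ below range over sets of size $k$.

**Lemma 3.** $\mathbb E[X]=2\Phi(\boldsymbol g)$.

*Proof.* Fix $j$. For $\mathcal Q\ni j$ and $i\notin\mathcal Q$, let $\mathcal Q'$ be $\mathcal Q$ with $j$ replaced by $i$. Eq. (11) gives $a_j\delta_iW(\mathcal Q)=\delta_ja_iW(\mathcal Q')$. Summing over $(\mathcal Q,i)$ and using Eq. (6),

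$$a_j\sum_{\mathcal Q\ni j}s(\mathcal Q)W(\mathcal Q)=\delta_j\sum_{\mathcal Q'\not\ni j}s(\mathcal Q')W(\mathcal Q').$$

As $a_j+\delta_j=1$, we obtain $\sum_{\mathcal Q\ni j}sW=\delta_j\sum_{\mathcal Q}sW$, which is Sampford's identity [9].

Under the law proportional to $s^2W$, the numbers $\mathbb E[a_j\mathbb I(j\in\mathcal Q)/s]$ are therefore proportional to $a_j\delta_j=h_j$. They add up to 1, so they equal $h_j/H$. Thus $\mathbb E[X]=\frac1H\sum_{i,j}h_ih_jd_{ij}$, and Eq. (2) concludes. ∎

**Seats that meet two pool groups.** The main term uses the whole budget $2\Phi$, so $Y$ must pay for $Z$. This can fail for a particular pool, but it holds on average.

**Lemma 4.** $\mathbb E[Z]\le\mathbb E[Y]$.

*Proof.* Assume $k\ge2$, and let $C=\sum_{\mathcal Q}s^2W$. For distinct $i,j,l$, define the symmetric weight

$$\omega_{ijl}=\frac{a_ia_ja_l}{C}\sum_{\mathcal U\supseteq\{i,j,l\},\ |\mathcal U|=k+1}W(\mathcal U).$$

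In $\mathbb E[Y]$, one factor $s$ survives. Write it as $\sum_{l\notin\mathcal Q}\delta_l$ and apply Eq. (11) to $l$. In $\mathbb E[Z_0]$, apply Eq. (11) to $i$. With sums over ordered triples of distinct indices, this yields

$$\mathbb E[Y]=\sum\omega_{ijl}\,\delta_id_{ij},\qquad\mathbb E[Z_0]=\frac12\sum\omega_{ijl}\,\delta_id_{jl}. \tag{12}$$

Since $d_{jl}\le2d_{ij}+2d_{il}$, we get $\mathbb E[Z_0]\le2\mathbb E[Y]$. For $k\ge3$, Eq. (10) gives $Z\le Z_0/2$, and the lemma follows.

For $k=2$, Eq. (10) gives $Z\le\frac23Z_0$. Now $\omega_{ijl}=C'\delta_i\delta_j\delta_l$ with $C'=\prod_ua_u/C$, and $\sum_u\delta_u=2$. A weighted variance is at most the second moment about $\boldsymbol g_i$, so

$$\sum_{j,l\ne i}\delta_j\delta_ld_{jl}\le2(2-\delta_i)\sum_{j\ne i}\delta_jd_{ij}.$$

Inserting this into Eq. (12),

$$\begin{aligned}\frac3{C'}\mathbb E[Y-Z]&\ge\sum_{i\ne j}\delta_i^2\delta_jd_{ij}\big[3(2-\delta_i-\delta_j)-2(2-\delta_i)\big]\\&=\sum_{i<j}\delta_i\delta_jd_{ij}\big[2(\delta_i+\delta_j)-(\delta_i+\delta_j)^2-4\delta_i\delta_j\big].\end{aligned}$$

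The last bracket is at least $2(\delta_i+\delta_j)(1-\delta_i-\delta_j)$, which is positive by Eq. (9). ∎

Lemmas 1–4 prove Eq. (7).

**Optimality.** Take $M\boldsymbol p=(1,\dots,1,\frac12,\frac12)$ and orthonormal updates. Every unbiased selection has $V=\sum_i\mathrm{Var}(n_i)\ge H=\frac12$, while $\Phi=\frac14$. This completes the proof of Theorem 1. ∎

## IV. Optimal Selection and the Price of Independence

The last example constrains coordinated designs as well. We now isolate the loss caused by independence itself, starting from an exactly solvable case.

### A. Equal Importance

Let $p_i=1/N$. Then $NP$ is an $N\times M$ array with row sums $M$ and column sums $N$. Algorithm 2 fills it by the subtractive form of Euclid's algorithm.

---

**Algorithm 2: Euclidean Client Selection**

**Input:** Number of clients $N$, number of seats $M$

1. Set $(A,B)=(N,M)$ and $E=0$. All rows and columns are open.
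2. While $A,B>0$:
   - put $\tau=\min\{A,B\}$, match $\tau$ open rows with $\tau$ open columns, and set the matched entries of $E$ to $\tau$;
   - if $A\ge B$, close the matched rows and set $A\leftarrow A-B$;
   - otherwise, close the matched columns and set $B\leftarrow B-A$.
3. Output $P^{\rm E}=E/N$.

---

In state $(A,B)$, there are $A$ open rows that each lack mass $B$, and $B$ open columns that each lack mass $A$. So the output is feasible. Write the Euclidean divisions as $e_{t-1}=q_te_t+e_{t+1}$, with $e_0=N$ and $e_1=M$. Division $t$ places $q_te_t$ entries of value $e_t$.

**Theorem 2.** *For equal importance, $P^{\rm E}$ majorizes every selection matrix $P$. That is, for each $K$, its $K$ largest entries have at least the sum of the $K$ largest entries of $P$. Consequently,*

$$\min_P\nu(P)=\nu(P^{\rm E})=M-\frac1{N^2}\sum_{t\ge1}q_te_t^3. \tag{13}$$

*Proof.* Fix a visited state $(A,B)$ with $\tau=\min\{A,B\}>0$. We claim that every feasible array $F=NP$ satisfies

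$$\sum_{i,m}(F_{i,m}-\tau)_+\le NM-AB-\tau(N+M-A-B). \tag{14}$$

Equality holds for $E$. Indeed, the $N+M-A-B$ entries placed before this state are at least $\tau$ and add up to $NM-AB$, and all later entries are at most $\tau$.

The left side of Eq. (14) is convex, so we may take $F$ to be a vertex of the feasible polytope. Its support is then a forest on the rows and columns, since a cycle would permit an alternating perturbation in both directions. Keep only the edges with $F_{i,m}>\tau$. Suppose this leaves $c$ components, counting isolated vertices, and hence $N+M-c$ edges.

Let component $j$ have $y_j$ rows and $z_j$ columns, and put $\ell_j=y_jM-z_jN$. Its edges carry mass at most $\min\{y_jM,z_jN\}=y_jM-(\ell_j)_+$. The left side of Eq. (14) is therefore at most

$$NM-\sum_j(\ell_j)_+-\tau(N+M-c).$$

Because $AB-\tau(A+B)=-\tau^2$, it remains to prove

$$\sum_j(\ell_j)_+\ge\tau(c-\tau). \tag{15}$$

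Apply to each pair $(y_j,z_j)$ the same sequence of maps $(y,z)\mapsto(y-z,z)$ and $(y,z)\mapsto(y,z-y)$ that took $(N,M)$ to $(A,B)$. Call the resulting integer pair $(y_j',z_j')$. These maps are linear with determinant 1, so

$$\sum_j(y_j',z_j')=(A,B),\qquad\ell_j=y_j'B-z_j'A .$$

Their inverses have nonnegative entries, and $(y_j,z_j)$ is nonnegative and nonzero. Hence at least one of $y_j',z_j'$ is positive.

Suppose $A\ge B$. Then $(\ell_j)_+\ge B(1-z_j')$. This is trivial if $z_j'\ge1$. Otherwise $z_j'\le0$ and $y_j'\ge1$, so $\ell_j\ge B-z_j'B$. Summing over $j$ gives Eq. (15). If $A<B$, the symmetric argument gives $(-\ell_j)_+\ge A(1-y_j')$. Since $\sum_j\ell_j=0$, we have $\sum_j(\ell_j)_+=\sum_j(-\ell_j)_+$, and Eq. (15) follows again. This proves the claim.

Now choose the state in which Algorithm 2 places its $K$-th entry. The $K$ largest entries of $F$ sum to at most

$$K\tau+\sum_{i,m}(F_{i,m}-\tau)_+\le K\tau+\sum_{i,m}(E_{i,m}-\tau)_+ .$$

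The right side is the sum of the $K$ largest entries of $E$. If $E$ has fewer than $K$ positive entries, the comparison is trivial. By Karamata's inequality, $P^{\rm E}$ then maximizes $\sum\phi(p_{i,m})$ for every convex $\phi$. Taking $\phi(x)=x^2$ gives Eq. (13). ∎

In particular, for $N=M+1$,

$$\min_P\nu(P)=\frac{2M^2}{(M+1)^2}=\frac{2M}{M+1}H. \tag{16}$$

**Remark:** The arrays $P/M$ are exactly the couplings of the uniform distributions on $N$ and $M$ points. Theorem 2 shows that $P^{\rm E}/M$ minimizes all Rényi entropies among them. The minimum Shannon entropy is $\sum_t\frac{q_te_t^2}{NM}\log\frac{NM}{e_t}$.

### B. Per-Client Variance

For general importance, minimizing $\nu(P)$ is strongly NP-hard. When all $Mp_i\in(\frac14,\frac12)$, we have $\nu(P)=H$ exactly when no client is split, and deciding whether this is possible is the 3-Partition problem (compare [15]). The worst-case gap to the floor can nevertheless be found exactly.

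**Theorem 3.** *For every $\boldsymbol p$, there is a random selection matrix with*

$$\mathbb E[\mathrm{Var}_P(n_i)]\le\frac{2M}{M+1}h_i\qquad\forall i\in\mathcal N. \tag{17}$$

*For any given costs $c_i\ge0$, there is a fixed selection matrix with $\sum_ic_i\mathrm{Var}_P(n_i)\le\frac{2M}{M+1}\sum_ic_ih_i$. In both statements the factor is optimal for every $M$.*

*Proof.* Assign the deterministic seats as in Algorithm 1. This leaves $J=\sum_ir_i$ seats, where $1\le J\le M$. Choose at most $J$ clients as anchors, and put each anchor's whole mass $r_i$ in a separate seat. Fill the remaining capacity arbitrarily.

An anchor has variance $h_i$. Any other client has its mass $r_i$ in at most $J$ pieces, so its variance is at most

$$r_i-r_i^2/J=h_i+(1-1/J)r_i^2. \tag{18}$$

For $r_i>0$, define

$$\theta_i=\Big(1-\frac J{J+1}\cdot\frac{1-r_i}{r_i}\Big)_+ .$$

Suppose $b$ of these numbers are positive. Over those clients, $\sum1/r_i\ge b^2/J$ by the Cauchy–Schwarz inequality. Since $b$ is an integer,

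$$\sum_i\theta_i\le\frac{b(2J+1-b)}{J+1}\le J .$$

Lay intervals of lengths $\theta_i$ end to end in $[0,J)$, and let $U$ be uniform on $[0,1)$. Take as anchors the clients hit by $U,U+1,\dots,U+J-1$. Client $i$ is an anchor with probability $\theta_i$, so Eq. (18) gives

$$\mathbb E[\mathrm{Var}_P(n_i)]\le h_i+(1-\theta_i)\frac{J-1}Jr_i^2\le\frac{2J}{J+1}h_i .$$

This proves Eq. (17).

For given costs, anchor the $J$ clients with the largest $c_ir_i^2$. This choice minimizes the resulting upper bound on $\sum_ic_i\mathrm{Var}_P(n_i)$, so that bound is at most its mean under the random choice. Optimality follows from Eq. (16). ∎

### C. Worst-Case Price

For an unbiased selection, let $R$ be the supremum of $V(\boldsymbol g)$ over all updates lying in a common ball of radius 1, in any dimension. For a random matrix, $V$ means $\mathbb E[V_P]$. The *price* of a class $\mathcal C$ of selections is

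$$\rho_M(\mathcal C)\triangleq\sup_{N,\,\boldsymbol p}\ \frac{\inf\{R:\text{selections in }\mathcal C\}}{\inf\{R:\text{all unbiased selections}\}} .$$

**Theorem 4.** *For $M\ge2$, the prices of random matrices, fixed matrices and ACS satisfy*

$$\frac{2M}{M+1}\le\rho_M(\mathrm{random})\le2,$$

$$4-\mathcal O(M^{-1/2})\le\rho_M(\mathrm{fixed})\le\frac{4M}{M+1},$$

$$M-1\le\rho_M(\mathrm{ACS})\le2M .$$

*Proof.* Orthonormal updates show that every unbiased selection has $R\ge H$. The first two lower bounds use equal importance with $N=M+1$. There, omitting one uniformly random client is unbiased and has $R\le1$.

**Random matrices.** Theorem 1 gives $R\le2H$. For the lower bound, take the unit vertices of a centered regular simplex. They are orthonormal vectors, translated and scaled by $\sqrt{N/M}$. By Eq. (16), every matrix has $V_P=\frac NM\nu(P)\ge\frac{2M}{M+1}$ on them.

**Fixed matrices.** Theorem 3 with $c_i=1$ and Eq. (5) give $R\le\frac{4M}{M+1}H$.

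For the lower bound, we may assume $\nu(P)\le4$, since $R\ge\nu(P)$. Let $\epsilon=N^{-1/2}<\frac12$. Call a client *spread* if all its entries are at most $1-\epsilon$. Such a client has variance at least $\epsilon M/N\ge\epsilon/2$. So the number $b$ of spread clients is at most $8/\epsilon$.

The other $N-b$ clients dominate distinct seats, leaving only $b-1$ seats. The spread clients thus have mass at least $bM/N-(b-1)=1-b/N$ in dominated seats. Give them update $+1$, and give the others $-1$. A dominated seat with spread mass $y\le\epsilon$ has variance $4y(1-y)$. Hence

$$R\ge4(1-\epsilon)(1-b/N)=4-\mathcal O(M^{-1/2}).$$

**ACS.** Take $M\boldsymbol p=(\frac32,1,\dots,1,\frac12)$. ACS divides each of seats $2,\dots,M$ equally between two consecutive clients. The updates $g_i=(-1)^i$ then give $V=M-1$. Sharing a single seat between the first and last clients achieves $R=1$.

For the upper bound, ACS lays intervals of lengths $Mp_i$ along $[0,M)$, and seat $m$ picks the client at a uniform point of $[m-1,m)$. Let $\boldsymbol n(U)$ count the clients at $U,U+1,\dots,U+M-1$, for $U$ uniform on $[0,1)$. Its $i$-th coordinate is $\lfloor Mp_i\rfloor$ or $\lceil Mp_i\rceil$, and so has variance $h_i$.

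Let $U'$ be an independent copy of $U$. Then $1-\sum_ip_{i,m}^2$ is the probability that the two lists differ in position $m$. Both lists are sorted and have length $M$, so this event forces $\|\boldsymbol n(U)-\boldsymbol n(U')\|^2\ge2$. The mean of that squared distance is $2H$, so the event has probability at most $H$. Thus $\nu(P)\le MH$, and Eq. (5) gives $R\le2MH$. ∎

## V. Performance Evaluation

We compare the schemes through exact formulas and report no training experiments. Take equal importance with $N>M$. The baseline is *uniform client sampling* (UCS) without replacement, whose total variance is $H=M(N-M)/N$.

If the clients are randomly relabeled, Eq. (4) gives

$$\mathbb E[V_P(\boldsymbol g)]=\frac{\nu(P)}{N-1}\sum_i\|\boldsymbol g_i-\bar{\boldsymbol g}\|^2,$$

where $\bar{\boldsymbol g}$ is the mean update. UCS obeys the same formula with $H$ in place of $\nu(P)$. So $\nu(P)/H$ is the variance ratio for all nonconstant updates.

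For MD sampling, this ratio is $(N-1)/(N-M)$. Under ACS, the boundary at integer $m$ cuts a client in proportion $y_m$, the fractional part of $mN/M$. The cut adds $2(M/N)^2y_m(1-y_m)$ to $\nu$. Let $\kappa=\gcd(N,M)$. As $m$ runs over $0,\dots,M-1$, each multiple of $\kappa/M$ in $[0,1)$ occurs $\kappa$ times. Summing gives

$$\frac{\nu(P^{\rm ACS})}H=1+\frac{M^2-\kappa^2}{3N(N-M)}. \tag{19}$$

**TABLE I:** Variance relative to UCS, from Eqs. (13) and (19).

| $(N,M)$ | MD | ACS | Algorithm 2 (optimal) |
|---|---|---|---|
| (500, 25) | 1.05 | 1.00 | 1.00 |
| (100, 61) | 2.54 | 1.32 | 1.29 |
| (100, 90) | 9.90 | 3.67 | 1.80 |
| (100, 97) | 33.00 | 11.45 | 1.94 |
| (100, 99) | 99.00 | 33.67 | 1.98 |

When all $Mp_i\le\epsilon<1$, every matrix has $\mathrm{Var}_P(n_i)\le h_i/(1-\epsilon)$. Little can therefore be gained at low participation with mild skew. The large gains arise when many clients have $Mp_i$ near a positive integer, as with high participation or a core of heavy clients. In that regime, the approximation in [1, Section IV-C] that places each ACS variance near its floor can be off by a factor of order $M$.

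## VI. Related Work

**Selection with independent draws.** Fraboni *et al.* [4] introduced the class in Eq. (3) to FL, together with a sorted filling rule, and compared it with MD sampling. Wang *et al.* [1] stated the optimization problem studied here. In particle filtering, consecutive filling is stratified resampling, and our Line 1 is the first step of residual resampling [5]. Li *et al.* [6] show that sorting by value is optimal for known scalar updates. Chopin *et al.* [7] compare resampling schemes for nearly uniform weights. We know of no earlier bound for this class that stays within a constant of the floor for all importance vectors.

**Coordinated designs.** Systematic [8], Sampford [9] and pivotal sampling [10] attain the floors $h_i$, and remain the natural choice when seats can be coordinated freely. Our merging step follows pivotal sampling. Filling a seat with one main item and a remainder recalls Walker's alias method [11]. Our pool law is Sampford's, reweighted by one more factor of $s$. Rao, Hartley and Cochran [12] obtain a finite population correction from independent draws in random groups. They change the aggregation weights, and their correction depends only on the group sizes.

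**Minimum-entropy coupling.** The general problem is NP-hard [15]. It admits additive approximations within 1 bit [16], within about 0.53 bits [17], and within any fixed error [18]. Arrays with uniform margins and minimal support are studied in [19]. We claim no novelty for the Euclidean recursion as a way to build such arrays. The contribution of Theorem 2 is its optimality in the majorization order.

## VII. Conclusion

Independent seats with well-chosen distributions lose at most a factor of two in worst-case variance against arbitrary coordination, and no smaller constant holds for all $M$. Anchored selection achieves this from the importance vector alone, while sorted filling can lose a factor of order $M$. The per-client price is exactly $2M/(M+1)$, and Euclid's algorithm is optimal for equal importance. Theorem 4 determines the first two worst-case prices in the limit, and their exact values at finite $M$ remain open.
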